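# Counting spectral graph segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many segmentations spectral normalized cuts can produce when the graph is a learned mixture of $k$ fixed affinity matrices and the eigenvector is thresholded at zero. For fixed $k\ge2$, the worst case over images with at most $n$ pixels is $\Theta(n^{2k-1})$. We also find the exact order for any number of images sharing one mixture. The supervised eigenvector energy of one image has $\Theta(n^k)$ separate basins in the worst case, and all but one can have energy bounded away from zero. The lower bounds use positive mixtures of dense Gaussian kernels on high-dimensional features. For every $\epsilon>0$, there can still be $n^{2k-1-\epsilon}$ segmentations when the eigengaps and the magnitudes of all eigenvector entries are at least inverse polynomial.

## 1 INTRODUCTION

A segmentation system usually has several cues at its disposal, such as edges measured at different scales. Each cue gives an affinity matrix $W_r$ on the $n$ pixels. Normalized Cut (Ncut) [16] is applied to a mixture $W(\alpha)=\sum_{r=1}^k\alpha_rW_r$, and learning chooses $\alpha$. Of the exponentially many ways to label the pixels, how many are available to the learner? How many local minima can it meet while searching among them?

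To see why the answer is not obvious, take two cues. If the output were the solution of a linear system, each entry would be a rational function of degree at most $n$ in the mixing weight, and would change sign $O(n)$ times. An eigenvector depends on the weight both directly and through its eigenvalue, which is itself an algebraic function of degree up to $n$. We will see that these two degrees can multiply on the one real branch that Ncut uses. Each image has only one such eigenvalue, so the gain occurs once per image, however many cues there are.

Supervised spectral segmentation goes back to Meila-Shi [11] and Bach-Jordan [1]. Cour-Gogin-Shi [5] minimize the squared error of the Ncut eigenvector by gradient descent. They show that for one target and unconstrained weights this energy has no spurious local minimum, provided $\lambda_2\ne-1$. They also train a multiscale mixture of the above form, which that guarantee does not cover.

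Counting outputs as parameters vary is a classical problem for combinatorial optimization [4] and graphical models [7]. The closest graph learning result we know is by Du-Huang-Sharma [6]. For three one-parameter label propagation families, they show that each label changes $O(n)$ times and that the pseudo-dimension is $\Theta(\log n)$. Pseudo-dimension bounds for general semi-algebraic tuning problems appear in [10][13], but a pseudo-dimension known up to a constant factor does not determine the exponent of our count. The usual elimination method gives $O(n^{3k-3})$ for Ncut (Sec. 3.1). The count of complex eigenvalues of rectangular pencils in Borcea-Shapiro-Shapiro [3] suggests a smaller exponent, but does not say how many solutions can be real and belong to $\lambda_2$. We know of no earlier lower bound of the correct order.

We prove that the exponent is $2k-1$ for segmentations and $k$ for local minima. The elimination bound has the correct order only when at least $k-1$ images share the mixture. Sec. 2 defines the counts, Sec. 3 develops tools for bounding and prescribing the motion of the eigenvector, and Sec. 4 proves the results.

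## 2 PROBLEM SETUP

Throughout, $k\ge2$ is fixed and $d=k-1$. Implied constants depend only on $k$ unless stated otherwise. Norms are Euclidean or spectral.

### 2.1 MIXTURES OF CUES

An *image* $I$ is a list of symmetric matrices $W_1,\dots,W_k$ indexed by its pixels. It is *Gaussian* if each cue has the form $(W_r)_{ij}=\exp(-\|p_i^r-p_j^r\|^2)$, for feature vectors $p_i^r$ in some Euclidean space. This is the multiscale model of [5, Eq. 8] with its bandwidths held fixed.

A *mixture* is a vector $\alpha\in\mathbb R^k$ with $\sum_r\alpha_r=1$. It is *positive* if all $\alpha_r>0$. Put $D(\alpha)=\operatorname{diag}(W(\alpha)\mathbf 1)$ and consider
$$W(\alpha)X=\lambda D(\alpha)X. \tag{1}$$
The mixture is *admissible* if the degrees are positive and the second largest eigenvalue $\lambda_2$ is simple. Its unit eigenvector $X(\alpha)$ is then defined up to sign. When $X(\alpha)$ has no zero entry, its signs give an unordered partition $SEG(I,\alpha)$.

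Let $S_k(n,m)$ be the largest number of distinct tuples
$$\big(SEG(I^1,\alpha),\dots,SEG(I^m,\alpha)\big)$$
obtained by varying $\alpha$, over all choices of $m$ images with at most $n$ pixels each.

Given a simplex $\Sigma\subset\mathbb R^d$ with vertices $z^1,\dots,z^k$, we identify $\alpha$ with the point $z=\sum_r\alpha_rz^r$. Positive mixtures form the interior of $\Sigma$. In each construction we choose $\Sigma$ so that its interior contains all the points used.

### 2.2 ENERGY AND TRAPS

Fix a target $X^*\neq0$. An admissible mixture is *feasible* if $\langle X,X^*\rangle\ne0$. Following [5], we orient $X$ to make this product positive and set
$$\mathcal E(\alpha)=\tfrac12\|X(\alpha)-X^*\|^2 .$$

Local minima need not be isolated, so we count their basins. A *trap* of a continuous function is a nonempty open set, with compact closure in the domain, such that the minimum over the closure is not attained on the boundary. Every trap contains a local minimum, and gradient flow started near its lowest point never leaves it. Every strict local minimum lies in arbitrarily small traps.

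## 3 CONTROLLING THE EIGENVECTOR

### 3.1 WHAT ELIMINATION GIVES

Warren [18] proved that the zero sets of $M$ nonzero polynomials of degree at most $\Delta$ cut $\mathbb R^d$ into $O((M\Delta)^d)$ open connected components.

**Prop. 3.1 (Elimination bound)** *$S_k(n,m)=O((mn^3)^d)$.*

*Proof.* For each pixel $i$ of each image, let $R_i(\alpha)$ be the resultant in $\lambda$ of $\det(\lambda D-W)$ and of the principal minor that omits $i$. It has degree at most $2n^2$ in $\alpha$. If the degrees are positive and $R_i\neq0$, then no eigenvector vanishes at $i$. In particular, all eigenvalues are simple.

As a polynomial in $W$, this resultant is nonzero. Indeed, for a path ending at $i$, the three-term recurrence shows that the two determinants have no common root. Adding one small generic symmetric matrix to all cues of an image therefore makes every $R_i(\alpha)$ a nonzero polynomial. Each original tuple still occurs on an open set of mixtures.

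Remove the zero sets of the resultants and of the degrees. On each remaining component with positive degrees, the tuple is constant. Warren's theorem finishes the proof. ∎

### 3.2 COUNTING WITHOUT ELIMINATION

Prop. 3.1 ignores that all pixels of an image share one eigenvalue. To use this, we keep the eigenvector as an unknown and apply the critical point method (see [2]). Besides Sard's theorem, we need two standard facts.

- A smooth function on a submanifold of Euclidean space has only nondegenerate critical points after adding almost any linear function [8].
- Consider $q+h$ polynomial equations in two groups of $q$ and $h$ variables, with bidegrees at most $(a_i,b_i)$. The number of isolated complex solutions is at most the coefficient of $U^qV^h$ in $\prod_i(a_iU+b_iV)$ [12].

**Lemma 3.2 (Few nonlinear variables)** *Let $F:\mathbb R^q\times\mathbb R^h\to\mathbb R^\ell$ be polynomial in $(\theta,x)$, of degree at most 2 in $\theta$ and at most 1 in $x$. Let $Z$ be the manifold of zeros at which $DF$ has rank $\ell$. Suppose it is nonempty, and put*
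$$e=q+h-\ell,\qquad B=4^q\binom{h+\ell+q}{q}.$$
*(a) For any $x^*$, the function $\|x-x^*\|^2$ has at most $B$ disjoint traps on $Z$.*

*(b) On $Z$, the vector $x$ takes at most $(2h+1)^eB$ sign patterns without zeros.*

*Proof.* Let $g=g_1(\theta)+g_2(x)$ have degree at most 2. A nondegenerate critical point of $g$ on $Z$, together with its multiplier $y$, is a nonsingular solution of
$$F=0,\qquad \nabla_xg=(\partial_xF)^Ty,\qquad \nabla_\theta g=(\partial_\theta F)^Ty .$$
In the groups $\theta$ and $(x,y)$, the first $h+\ell$ equations have bidegree at most $(2,1)$, and the last $q$ at most $(1,2)$. Coefficientwise,
$$(2U+V)^{h+\ell}(U+2V)^q\le2^q(2U+V)^{h+\ell+q}.$$
So $g$ has at most $B$ nondegenerate critical points.

For (a), take finitely many disjoint traps. After adding a small generic linear function, each contains a nondegenerate local minimum.

For (b), recall that $F$ is a submersion along $Z$. For all small $\zeta\in\mathbb R^\ell$ and small positive $b\in\mathbb R^h$, each realized pattern $\sigma$ therefore gives a nonempty closed set
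$$Z_\sigma=\{F=\zeta,\ \sigma_ix_i\ge b_i\text{ for all }i\}.$$
By Sard's theorem, choose $(\zeta,b)$ so that all systems
$$F=\zeta,\qquad x_i=\pm b_i\quad(i\in J) \tag{2}$$
have full rank at their solutions. They have no solution when $|J|>e$, so at most $(2h+1)^e$ of them matter.

Let $g$ be $\|\theta\|^2+\|x\|^2$ plus a generic linear function. It attains its minimum on $Z_\sigma$. The minimizer is a nondegenerate critical point on the manifold (2) given by its active constraints. Substituting the fixed coordinates shows that each manifold has at most $B$ such points. Different patterns give different points. ∎

### 3.3 FROM MATRIX PENCILS TO GAUSSIAN IMAGES

**Definitions** A *pencil* $A(z)$ is a symmetric matrix depending affinely on $z$. The *gap* of a symmetric matrix is the difference between its two largest eigenvalues. Its *top vector* is a unit eigenvector for the largest one, taken up to sign. If $u(z)$ is the top vector of a pencil, an *observable* is a function $u(z)^TOu(z)$ with $O$ fixed and symmetric.

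**Lemma 3.3 (Gaussian realization)** *Let $A(z)$ be a pencil of size $p\ge3$ with $\|A\|\le L$ on $\Sigma$. There is a Gaussian image on $2p$ pixels with the following property. Whenever $z\in\Sigma$ and $A(z)$ has gap $\gamma>0$ and top vector $u$,*
$$X=\pm(u,-u)/\sqrt2,\qquad \lambda_1-\lambda_2\ge\tfrac12,\qquad\lambda_2-\lambda_3\ge c\gamma/(Lp^2),$$
*where $c>0$ is an absolute constant.*

*Proof.* Define a pencil $B$ by
$$B_{ii}=-A_{ii},\qquad B_{ij}=\frac{A_{ii}+A_{jj}}{p-2}-\frac{\operatorname{tr}A}{(p-1)(p-2)}\quad(i\ne j).$$
Then $B\mathbf 1=0$, and all entries of $B$ are bounded by $4L$ on $\Sigma$. Take $\varepsilon=c_0/(Lp)$ with $c_0$ small, and set
$$W=\begin{pmatrix}P&Q\\Q&P\end{pmatrix},\qquad P+Q=\mathbf 1\mathbf 1^T+\tfrac13I+\varepsilon B,\qquad P-Q=\tfrac23I+\varepsilon A. \tag{3}$$
Every degree equals $p+\frac13$. On vectors $(v,-v)$, the matrix $W$ acts as $\frac23I+\varepsilon A$. On vectors $(v,v)$ with $v\perp\mathbf 1$, its eigenvalues are $\frac13+O(c_0)$. This gives the spectral claims.

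The diagonal entries of $W$ equal 1. Up to $O(c_0/p)$, the entries joining $i$ to $i+p$ equal $\frac13$, and the other entries equal $\frac12$. Hence $\Delta_{ij}=-\log W_{ij}$ has zero diagonal and is within $O(c_0)$ in norm of
$$(\log2)(\mathbf 1\mathbf 1^T-I)+(\log\tfrac32)\,\Pi,$$
where $\Pi$ swaps the two halves. So $\Delta$ is negative definite on $\mathbf 1^\perp$. By Schoenberg's theorem [15], a symmetric matrix with these two properties is a matrix of squared Euclidean distances. Take the cues $W_r=W(z^r)$. ∎

### 3.4 FEEDING OBSERVABLES INTO A SECOND MATRIX

The next lemma is first-order degenerate perturbation theory, which we use in the manner of the Hamiltonian gadgets of [9].

**Lemma 3.4 (Composition)** *Let $H$ be symmetric of size $K\ge2$, with gap at least $\gamma'>0$ and top vector $y$. Let $0<\eta\le1$.*

*(a) Suppose $\|H\|,\|V\|\le L$ and $G\succeq\frac{4L^2}{\eta^2\gamma'}I$. Then $M=\begin{pmatrix}H&V^T\\V&-G\end{pmatrix}$ has gap at least $\gamma'/2$. Its top vector is within $\eta$ of $(y,0)$, and its top eigenvalue is within $\gamma'/2$ of that of $H$.*

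*(b) Let $A$ have gap at least $\gamma$ and top vector $u$. Suppose $H=(u\otimes I)^TC(u\otimes I)$, with $C$ symmetric and $\|C\|\le L$. If $0<\varepsilon\le\eta^2\gamma\gamma'/(8L^2)$, then $A\otimes I+\varepsilon C$ has gap at least $\varepsilon\gamma'/2$ and top vector within $\eta$ of $u\otimes y$.*

*Proof.* (a) Put $\rho=\eta^2\gamma'/2$, so that $\rho\le L$. The inequality $2L\|x\|\|x'\|\le\rho\|x\|^2+(L^2/\rho)\|x'\|^2$ gives
$$M\preceq(H+\rho I)\oplus(-LI).$$
Let $h_1$ be the top eigenvalue of $H$. The first eigenvalue of $M$ lies in $[h_1,h_1+\rho]$, and the second is at most $h_1-\gamma'+\rho$. If $\vartheta$ is the acute angle between the top vector of $M$ and $(y,0)$, then $h_1\le h_1+\rho-\gamma'\sin^2\vartheta$. Their distance is therefore at most $\sqrt2\sin\vartheta\le\eta$.

(b) Shift the top eigenvalue of $A$ to zero and divide by $\varepsilon$. Split the space into $u\otimes\mathbb R^K$ and its complement. Then (a) applies, with $G\succeq(\gamma/\varepsilon-L)I$. ∎

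Any symmetric matrix whose entries are observables of $A(z)$ has the form required in (b), with $C$ constant. The resulting matrix is again a pencil. This remains true if $C$ is affine in $z$.

### 3.5 A STAR GRAPH WITH QUADRATICALLY MANY OBSERVABLES

Call a polynomial *$N$-separable* if it has the form $\sum_{s=1}^df_s(z_s)$, where one summand has degree at most $N^2$ and the others have degree at most $N$. The variable of the first kind is the *fast* variable. We obtain degree $N^2$ by multiplying two families of about $N$ functions, as in Paterson-Stockmeyer [14]. Here the eigenvalue supplies one of the families.

**Lemma 3.5 (Star pencil)** *Take finitely many $N$-separable polynomials with the same fast variable, a compact set $\Omega\subset\mathbb R^d$, and $\eta>0$. There is a pencil of size $k(N+1)$ such that, on $\Omega$, its gap is positive, its top vector is within $\eta$ of a constant unit vector $u^0$, and each polynomial is within $\eta$ of an observable.*

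*Proof.* Let $z_1$ be fast. Put $t=\tau z$, with $\tau>0$ so small that all $|t_s|\le\frac12$ on $\Omega$. Set
$$S(\lambda)=\sum_{i=1}^N\frac1{\lambda+i},\qquad\psi(\lambda)=\lambda-S(\lambda)+S(0).$$
The function $\psi$ is an increasing diffeomorphism from $(-1,\infty)$ onto $\mathbb R$, and $\psi(0)=0$.

Take a star with unit edge weights and the following diagonal entries:

- $t_1-S(0)$ at the center $0$;
- $-i$ at leaf $i$, for $1\le i\le N$;
- $-(t_s+j)/\delta$ at leaf $(s,j)$, for $1\le s\le d$ and $1\le j\le N+1$.

By Perron-Frobenius, its top eigenvalue $\lambda$ is simple and exceeds $-1$. The top vector satisfies
$$u_i=\frac{u_0}{\lambda+i},\qquad u_{s,j}=\frac{\delta u_0}{\delta\lambda+t_s+j}.$$
The equation at the center then reads $\psi(\lambda)=t_1+O_N(\delta)$.

Write $\mu=\psi^{-1}(t_1)$, $a_0=1$, $a_i=1/(\mu+i)$ and $\omega=(\sum_{i=0}^Na_i^2)^{-1}$. As $\delta\downarrow0$, we have $\lambda\to\mu$ uniformly on $\Omega$. The observables $u_iu_{s,j}/\delta$ converge uniformly to
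$$\frac{\omega\,a_i}{t_s+j},\qquad 0\le i\le N. \tag{4}$$
Taking $i=0$ and using partial fractions, the span of (4) contains
$$\frac{\omega\,P(t_s)}{\prod_j(t_s+j)}\qquad\text{whenever }\deg P\le N. \tag{5}$$

For $s=1$ it contains more. Let $\pi(\mu)=\prod_{i=1}^N(\mu+i)$, and write $t_1+j=\psi(\mu)+j=r_j(\mu)/\pi(\mu)$. Each $r_j$ has degree $N+1$. It is coprime to $\pi$, because $\psi$ has a pole at every root of $\pi$. Since $r_j-r_{j'}=(j-j')\pi$, the $r_j$ are pairwise coprime.

Now $a_i/(t_1+j)=\pi a_i/r_j$, and the polynomials $\pi a_i$ span all polynomials of degree at most $N$. By partial fractions again, the span of (4) contains
$$\frac{\omega\,P(\mu)}{\prod_jr_j(\mu)}\qquad\text{whenever }\deg P<(N+1)^2. \tag{6}$$

Rescale the factors multiplying $P$ in (5) and (6) to equal 1 at $t=0$. Given $\sum_s f_s(z_s)$, take $P(t_s)=f_s(t_s/\tau)$ for $s\ge2$, and $P(\mu)=f_1(\psi'(0)\mu/\tau)$. As $\tau\to0$, uniformly on $\Omega$, the factors tend to 1, $\psi'(0)\mu/\tau$ tends to $z_1$, and the limiting top vector $\sqrt\omega\,(a_0,\dots,a_N,0,\dots,0)$ tends to a constant. Choose $\tau$ small, and then $\delta$ small. ∎

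### 3.6 PRESCRIBING THE NCUT VECTOR

**Theorem 3.6 (Prescribed eigenvectors)** *Let $K\ge2$ and $p=kK(N+1)$. Let $\Phi:\mathbb R^d\to\mathbb R^p$ have $N$-separable coordinates with a common fast variable, and take values in a subspace of dimension less than $K$. Suppose $\Phi\neq0$ on a compact set $\Omega\subset\Sigma$. For every $\eta>0$ there is a Gaussian image on $2p$ pixels for which every $z\in\Omega$ is admissible and $X(z)$ is within $\eta$ of*
$$\pm\frac{(\Phi(z),-\Phi(z))}{\sqrt2\,\|\Phi(z)\|}.$$

*Proof.* Choose a $K$-dimensional subspace $\mathcal V$ containing the values of $\Phi$, and a unit vector $e\in\mathcal V$ orthogonal to them. On $\mathcal V$ define
$$H=e\Phi^T+\Phi e^T-\Lambda ee^T,\qquad\Lambda>0.$$
Its only positive eigenvalue $\mu$ solves $\mu^2+\Lambda\mu=\|\Phi\|^2$, with eigenvector $\Phi+\mu e$. For large $\Lambda$, the top vector is thus uniformly close to $\Phi/\|\Phi\|$. Fix such a $\Lambda$. The gap is bounded below on $\Omega$.

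The entries of $H$ are $N$-separable. Approximate them by observables using Lemma 3.5, and apply Lemma 3.4(b). This gives a pencil of size $p$ whose top vector is as close as we wish to $u^0\otimes\Phi/\|\Phi\|$. Conjugate it by an orthogonal map sending $u^0\otimes v$ to $v$ for all $v\in\mathcal V$, and apply Lemma 3.3. ∎

## 4 RESULTS

Let $T_N$ be the Chebyshev polynomial, and put $c_j=\cos(j\pi/N)$ for $0\le j\le N$. It maps each of the $N$ intervals $(c_j,c_{j-1})$ monotonically onto $(-1,1)$. In Secs. 4.1 and 4.2 we take $K=2k+1$ and the largest $N$ with $2kK(N+1)\le n$, so that $N=\Theta(n)$.

### 4.1 NUMBER OF SEGMENTATIONS

**Theorem 4.1 (Exact order of growth)** *For all $m\ge1$ and $n\ge n_0(k)$,*
$$S_k(n,m)=\Theta\big(m^d\,n^{2d+\min(m,d)}\big),\qquad d=k-1.$$
*In particular, $S_k(n,1)=\Theta(n^{2k-1})$. The lower bound holds for positive mixtures and Gaussian images.*

*Proof. Upper bound.* For $m>d$, use Prop. 3.1. For $m\le d$, normalize the first entry of each eigenvector to 1. Let $x$ collect the other entries, let $\theta$ collect $z$ and the $m$ eigenvalues, and let $F=0$ be the equations (1).

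We check that $DF$ has full rank at a simple eigenvalue. Suppose $(W-\lambda D)X'=\lambda'DX$ and $X'_1=0$. Multiplying by $X^T$ gives $\lambda'=0$. Then $X'$ is a multiple of $X$, so $X'=0$. Hence the square Jacobian in the eigenvalues and $x$ is invertible.

Lemma 3.2(b) now applies with $q=d+m$, $e=d$ and $h,\ell\le mn$. It gives $O(n^{2d+m})$ tuples.

*Lower bound.* A *dial* for a polynomial $f$ is a group of $N+1$ coordinates $f-c_0,\dots,f-c_N$ of $\Phi$. Its signs tell which interval contains $f$. By the mapping property of $T_N$, the two dials for $w$ and $T_N(w)$ take $N^2$ sign patterns without zeros as $w$ ranges over $(-1,1)$. Adding a third dial, for $T_N(T_N(w))$, gives $N^3$ patterns.

Each image below has at most $2d+1$ dials. We set its remaining coordinates to 1, which fixes the global sign. The values of its map $\Phi$ then span at most $2d+2<K$ dimensions.

If $m\le d$, give image $a$ the three dials for $z_a$. Also give image 1 the two dials for each $z_s$ with $s>m$. This yields $N^{3m+2(d-m)}=N^{2d+m}$ tuples.

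If $m>d$, put $M=\lfloor m/d\rfloor$. For $s\le d$ and $a\le M$, give image $(s,a)$ the three dials for $z_s-3a$. Fill the list with copies of these images. For each $s$, choose one $a$ and one of the $N^3$ patterns with $|z_s-3a|<1$. In the other images $(s,a')$, all three dial polynomials exceed 1 in absolute value. So no coordinate vanishes, and the tuple identifies $a$. This yields $(MN^3)^d$ tuples.

In both cases, let $\Omega$ contain one point for each tuple. Apply Theorem 3.6 to each image, with $\eta$ small enough to preserve all signs. ∎

### 4.2 NUMBER OF LOCAL MINIMA

**Theorem 4.2 (Traps of the one-target energy)** *For any image with at most $n$ pixels and any target, $\mathcal E$ has at most $4^k\binom{2n+k}{k}$ disjoint traps. The same bound therefore holds for strict local minima.*

*Conversely, let $n\ge n_0(k)$ and $\eta>0$. There is a Gaussian image with at most $n$ pixels, and a balanced two-valued unit target, with $\Omega(n^k)$ disjoint traps among the positive mixtures. One trap contains a mixture with the correct segmentation and $\mathcal E\le\eta$. Throughout all the others, $\mathcal E\ge\frac16$.*

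*Proof. Upper bound.* Take $F=(W-\lambda D)x$ with $\theta=(z,\lambda)$, leaving the scale of $x$ free. The points $(z,\lambda_2(z),sX(z))$, with $z$ feasible and $s>0$, form an open subset of $Z$. Write $o(z)=\langle X,X^*\rangle>0$. On this subset,
$$\|x-X^*\|^2=(s-o)^2+\|X^*\|^2-o^2,$$
whereas $\mathcal E=\text{const}-o$. A trap $U$ of $\mathcal E$ therefore lifts to the trap $\{z\in U,\ |s-o|<o/2\}$. Apply Lemma 3.2(a) with $q=k$.

*Lower bound.* Put $N_1=N^2$ and $N_s=N$ for $s\ge2$. Let $h_s$ be the polynomial of degree less than $N_s$ that equals 0 at the first zero of $T_{N_s}$ and 1 at its other zeros. Choose orthonormal vectors $e_0=\mathbf 1/\sqrt p$ and $e_s,e_s'$ for $1\le s\le d$. Set
$$\Phi=e_0+\sum_{s=1}^d\big(\Lambda T_{N_s}(z_s)e_s+h_s(z_s)e'_s\big),\qquad X^*=(e_0,-e_0)/\sqrt2 .$$
By Theorem 3.6, we can make $[-1,1]^d$ feasible and $\mathcal E$ arbitrarily close there to $1-1/\|\Phi\|$.

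The intervals of monotonicity of the $T_{N_s}$ divide this cube into $N^k$ open boxes. Each box contains a common zero of the $T_{N_s}$, where $\|\Phi\|\le\sqrt k$. On its boundary, $\|\Phi\|\ge\Lambda$. So for $\Lambda>\sqrt k$ and a close enough approximation, every box is a trap.

By compactness, we can take $\Lambda$ so large that $\Lambda^2T_{N_s}^2+h_s^2\ge\frac12$ on every interval except the first. In all boxes but one, $1-1/\|\Phi\|\ge1-\sqrt{2/3}>\frac16$. The remaining box contains a point with $\Phi=e_0$. ∎

### 4.3 WELL-CONDITIONED IMAGES

The constructions above give no quantitative control of the eigengap. We now show that the exponent $2k-1$ does not depend on superpolynomial precision.

**Theorem 4.3 (Polynomial gaps and margins)** *For every $k\ge2$ and $\epsilon>0$ there is a constant $C$ such that the following holds for all large $n$. Some Gaussian image with at most $n$ pixels has at least $n^{2k-1-\epsilon}$ positive mixtures with distinct segmentations, each satisfying*
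$$\min\big(\lambda_1-\lambda_2,\ \lambda_2-\lambda_3,\ \min_i|X_i|\big)\ge n^{-C}.$$

We compose a star of fixed size with itself logarithmically many times. Oscillations multiply under composition, as in depth separations for neural networks [17], while the gap loses only a constant factor at each level.

*Proof.* Fix a large integer $N$, and put $M=N^2$ and $\kappa=2(N+1)$. Constants may now depend on $N$. We use $\ell$ levels, with $\ell$ large, and write $\nu=\kappa^\ell$. Call a number *visible* if its absolute value is at least $\nu^{-O(1)}$.

**Step 1: iteration.** Lemma 3.5 in one variable gives a pencil $G(t)=G_0+tG_1$ of size $\kappa$, with gap at least some $\gamma'>0$ on $[-1,1]$. It has an observable, with matrix $O$, within $\frac14$ of $2T_M$ there.

Let $s_0<\dots<s_M$ be the points of $[-1,1]$ where $|T_M|=1$. Choose $\beta>0$ so that every point with $|T_M|\le\frac34$ is at distance at least $\beta$ from them. Fix $\eta\in(0,1]$ with $3\eta\|O\|\le\min(\beta/2,\frac14)$, and set
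$$L=\|G_0\|+(1+\|O\|)\|G_1\|,\qquad c=\min\Big(\gamma',\tfrac12,\frac{\eta^2\gamma'^2}{16L^2}\Big),\qquad\varepsilon_j=\frac{\eta^2\gamma'c^j}{8L^2}.$$
Starting from $A_1=G(z_1)$ and $O_1=O$, define
$$A_{j+1}=A_j\otimes I+\varepsilon_j(I\otimes G_0+O_j\otimes G_1),\qquad O_{j+1}=I\otimes O.$$
Let $u_j$ be the top vector of $A_j$. Put $f_j=u_j^TO_ju_j$ and $f_0=z_1$. Apply Lemma 3.4(b) inductively, with $H=G(f_j)$. Wherever $f_0,\dots,f_{j-1}\in[-1,1]$, it gives
$$\operatorname{gap}(A_j)\ge c^j,\qquad|f_j-2T_M(f_{j-1})|\le\tfrac12. \tag{7}$$
In particular, $f_j$ is continuous there.

For every word $(i_0,\dots,i_{\ell-1})\in\{1,\dots,M\}^\ell$ and every $v\in[-1,1]$, some $z_1$ satisfies
$$f_j\in[s_{i_j-1},s_{i_j}]\quad(j<\ell),\qquad f_\ell=v.$$
Indeed, suppose $f_j$ covers $[-1,1]$ on an interval. Pass to a subinterval that it maps onto $[s_{i_j-1},s_{i_j}]$. By (7), $f_{j+1}$ covers $[-1,1]$ on that subinterval, and we continue.

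Divide $[-1,1]$ into $\nu$ equal parts and let $v$ range over their midpoints. This gives $M^\ell\nu$ *test values* of $z_1$. At each of them, (7) gives $|T_M(f_j)|\le\frac34$ for $j<\ell$. So $f_j$ is at distance at least $\beta$ from every $s_i$.

All the $f_j$ can be read from the last pencil. For $1\le j<\ell$ we have $\|A_\ell-A_j\otimes I\|\le2L\varepsilon_j$. Comparing Rayleigh quotients, the angle $\vartheta$ between $u_\ell$ and $u_j\otimes\mathbb R^{\kappa^{\ell-j}}$ satisfies
$$\sin^2\vartheta\le4L\varepsilon_j/c^j\le\eta^2.$$
Thus the observable $\tilde f_j=u_\ell^T(O_j\otimes I)u_\ell$ is within $3\eta\|O\|\le\beta/2$ of $f_j$. Put $\tilde f_0=z_1$ and $\tilde f_\ell=f_\ell$.

Consider the following $O(\nu)$ linear forms in $\phi=(1,\tilde f_0,\dots,\tilde f_\ell)$: the constant 1, the differences $\tilde f_j-s_i$ for $j<\ell$, and $\tilde f_\ell$ minus each division point. They are visible at all test values, and their signs distinguish those values.

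**Step 2: linear forms in a top vector.** From now on all norms are $\nu^{O(1)}$, and we apply Lemma 3.4 at most three more times. We can therefore demand any fixed inverse polynomial accuracy at each application and keep the gap visible.

Adjoin a unit vector $e$ orthogonal to the space containing $\phi$. The matrix $H=e\phi^T+\phi e^T$ has gap $\|\phi\|\ge1$ and top vector $(e+\phi/\|\phi\|)/\sqrt2$. Lemma 3.4(b), with $C$ affine in $z_1$, gives a pencil $A'$ of size $\nu(\ell+3)$ whose top vector $w$ approximates
$$u_\ell\otimes(e+\phi/\|\phi\|)/\sqrt2 .$$

For a fixed unit vector $u$ and a uniform random unit vector $b$ in $\mathbb R^p$,
$$\Pr\big(|\langle b,u\rangle|\le x\big)=O(x\sqrt p). \tag{8}$$
By a union bound, some $b$ makes $\langle b,u_\ell\rangle$ visible at all test values. Tensor the forms of Step 1 with $b$. We obtain linear forms $\xi_0,\xi_1,\dots$ that are visible on $w$, where $\xi_0$ comes from the constant 1. Their signs relative to $\xi_0(w)$ distinguish the test values.

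**Step 3: the other variables.** Skip this step if $d=1$. Put
$$b_j(t)=\frac1{1+\nu^6(t-j/\nu)^2},\qquad 1\le j\le\nu.$$
For each $(i,j)\in\{1,\dots,\nu\}^2$, choose the test value $t\ge j/\nu$ with $b_j(t)=i/\nu$. Then $t-j/\nu\le\nu^{-5/2}$, and every other $b_{j'}(t)$ is at most $4\nu^{-4}$. The $2\nu$ quantities
$$b_{j'}(t)-\frac1{2\nu},\qquad\sum_{r=1}^\nu b_r(t)-\frac{i'-1/2}\nu\qquad(1\le i',j'\le\nu) \tag{9}$$
are therefore visible, and their signs determine $(i,j)$.

For each $s\ge2$ and each $j$, border $A'$ with a new coordinate having coupling vector $\xi_0$ and diagonal entry $-1/(\delta b_j(z_s))$. Take $\delta$ to be a sufficiently small inverse power of $\nu$. By Lemma 3.4(a), the gap stays visible, the top eigenvalue $\lambda$ is bounded independently of $\delta$, and the old block $w'$ of the top vector approximates $w$. The new entries are exactly
$$\frac{\delta\,\xi_0(w')}{\delta\lambda+1/b_j(z_s)} .$$
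Dividing by $\delta$, we obtain linear forms that approximate $\xi_0(w)$ times the quantities (9).

The bordered matrix has the form $M_0(z)+\sum_sz_s^2M_s$, with $M_0$ affine and the other $M_s$ constant. To remove the squares, use the pencil
$$\begin{pmatrix}1&\tau z^T\\\tau z&0\end{pmatrix}.$$
Its gap is at least 1. Its top vector satisfies $u=e_0+O(\tau)$ and $u_s^2/\tau^2=z_s^2+O(\tau^2)$, where $e_0,\dots,e_d$ is the standard basis. Apply Lemma 3.4(b) with
$$C(z)=I\otimes M_0(z)+\tau^{-2}\sum_se_se_s^T\otimes M_s,$$
taking $\tau$ to be a sufficiently small inverse power of $\nu$. The result is a pencil $k$ times larger. Tensoring our forms with $e_0$ preserves their relative signs and their visibility.

**Step 4: turning forms into pixels.** We now have a pencil $A''$ of size $O(\nu\ell)$ and $M^\ell\nu^{2d-1}$ test points. At each point the gap is visible. We also have a matrix $R$ of $O(\nu)$ forms, visible on the top vector $w''$, whose signs distinguish the test points even up to a global sign.

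Rescale so that $\|R\|\le\frac12$, and shift $A''$ to be positive definite on $\Sigma$. For orthogonal $U$, the map
$$E=\begin{pmatrix}R\\U(I-R^TR)^{1/2}\end{pmatrix}$$
is an isometry. By (8) and a union bound, some $U$ makes every entry of $Ew''$ visible at every test point. The pencil $EA''E^T$ has top vector $Ew''$ and the same gap as $A''$. Lemma 3.3 turns it into a Gaussian image on $O(\nu\ell)$ pixels.

Choose $\ell$ as large as $n$ allows, so that $\nu=\Omega(n/\log n)$. The number of segmentations is at least
$$\nu^{\,2d-1+\log M/\log\kappa}.$$
As $N\to\infty$, this exponent tends to $2d+1=2k-1$. ∎

### 4.4 COMPARISON WITH THE EXACT NORMALIZED CUT

The polynomial count is a property of the spectral relaxation. The discrete criterion has the exponential behavior familiar from parametric integer programming [4].

**Prop. 4.4 (Exact Ncut)** *For even $n\ge6$, there is a Gaussian image with two cues for which $2^{n/2-1}$ partitions each occur as the unique minimum normalized cut at some positive mixture.*

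*Proof.* Let $p=n/2$. Use (3) with the pencil defined by
$$x^TA(z)x=2z\,x_pv(x)-v(x)^2,\qquad v(x)=\sum_{i<p}2^{-i}x_i.$$
The graph is regular, so minimizing Ncut means maximizing the Rayleigh quotient of $W$ over centered indicator vectors [16]. At $\varepsilon=0$, the maximizers are exactly the multiples of $(x,-x)$ with $x\in\{\pm1\}^p$. For small enough $\varepsilon>0$, the image is still Gaussian, and the optimum maximizes
$$x^TA(z)x=z^2-(z-x_pv(x))^2.$$
The $2^{p-1}$ pairs $\pm x$ have distinct values of $x_pv(x)$. Each pair is the unique optimum when $z$ equals its value. ∎

**Scope of the results.** The bandwidths are fixed throughout. The lower bounds use dense graphs whose feature dimension may grow with $n$. The upper bounds also apply to sparse pixel grids, but we do not know whether they are attained there.
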